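\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of the Ultimate Bounds for Observer-Based Fault-Tolerant Spacecraft Attitude Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gui obtained a sequence of ultimate bounds on the tracking error of a fully actuated rigid spacecraft under a continuous sliding mode controller. His theorem assumes bounded observer errors, reference rates, and inertia, disturbance, and fault uncertainties, together with a gain condition. This paper gives a simpler, self-contained proof with the same constants. The sliding mode term is treated as damping, so one Lyapunov inequality holds both inside and outside the boundary layer. That inequality is integrated once, and all the bounds then follow from the monotonicity of a scalar map. The lower limit on the boundary layer width and one of the two bounding functions turn out to be unnecessary. The original assertion of strict decrease is proved except in one degenerate case, where it is false because the bounds are constant.
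\end{abstract}

\section{Introduction}

An attitude controller works with estimates of the state, the inertia, and the health of the actuators. The errors in these estimates produce torques that grow with the tracking error itself. A useful prediction of the pointing accuracy must therefore exploit the fact that a small tracking error makes the perturbation small.

De Ruiter \cite{deRuiter13,deRuiter16} did this by a sequential Lyapunov analysis, in which each ultimate bound is fed back into the Lyapunov inequality to produce the next one. Gui and de Ruiter \cite{Gui18} applied the technique to a proportional-derivative law. Gui \cite[Theorem~3.1]{Gui21} included actuator faults, using a continuous sliding mode law and the torque allocation of \cite{Shen15}. His proof, the only one known to us, treats the inside and the outside of the boundary layer separately and carries a slack parameter through both estimates. It then repeats the asymptotic analysis at every index, each time invoking a kinematic lemma quoted from \cite{deRuiter13}.

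This paper proves that theorem, under its own hypotheses (Assumptions~\ref{as1}--\ref{as3} and the gain condition \eqref{gain} below), by means of four observations. First, the sliding mode term only adds a nonnegative multiple of the identity to the gain matrix, so no case distinction is needed. Second, the feedforward torque is linear in the inertia, so all eight constants of the theorem come from two polynomials. Third, squaring the sliding variable gives a scalar Riccati inequality, which proves the kinematic lemma in a few lines. Fourth, the Lyapunov inequality can be applied at the actual limit superior of the attitude error, so it is needed only once. The assertion of strict decrease in \cite{Gui21} requires a small correction, given in Remark~\ref{rem:same}.

The controller, the constants, and the Lyapunov function are those of \cite{Gui21}, and the general tools are classical. Closing a loop through inequalities between limits superior is the small-gain argument of \cite{Jiang94,Teel96}. Expanding the square of the sliding variable is familiar from passivity-based attitude control (cf.\ \cite{Egeland94}). Ultimate bounds given by the iterates of a monotone map also appear in \cite{Kofman07,Haimovich12}.

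Section II states the model and proves the kinematic lemma. Section III proves the theorem and deduces a closed-form bound, which is evaluated in Section IV. Section V concludes.

\textit{Notations:} The symbol $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $q^\times y=q\times y$. Quaternions are written $Q=[q_0,q^T]^T$, with Hamilton product $\otimes$ and identity $\mathbf 1$. They satisfy $\|Q\otimes P\|=\|Q\|\|P\|$. Let $G(Q)=q_0I+q^\times$. For unit quaternions, $R(Q)=I-2q_0q^\times+2q^\times q^\times$ is a rotation matrix and $R(Q\otimes P)=R(P)R(Q)$. We use
\begin{equation}\label{GR}
\|G(Q)\|\le\|Q\|\quad(Q\in\mathbb R^4),\qquad
\|R(Q^{-1})-I\|\le2\|q\|\quad(\|Q\|=1).
\end{equation}
The first holds because $q_0y$ and $q\times y$ are orthogonal, and the second because $R(Q^{-1})-I=2q^\times G(Q)$. Signals are measurable, solutions are locally absolutely continuous, and differential relations hold almost everywhere. Numbered items of \cite{Gui21} refer to its arXiv version.

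\section{Problem Formulation}

\subsection{Equations of Attitude Motion}

A rigid body with unit attitude quaternion $Q$, angular velocity $\omega$, and inertia $J=J^T$ obeys $J\dot\omega=-\omega\times J\omega+\tau_c+\tau_d$, where $\tau_c$ and $\tau_d$ are the control and disturbance torques. For a reference motion $(Q_d,\omega_d)$ and a constant $k>0$, put
\begin{equation}\label{errors}
Q_e=Q_d^{-1}\otimes Q,\quad v=R(Q_e)\omega_d,\quad \alpha=R(Q_e)\dot\omega_d,\quad
\omega_e=\omega-v,\quad s=\omega_e+kq_e,
\end{equation}
and $z=(Q_e,\omega_e,v,\alpha)$, where $Q_e=[q_{e0},q_e^T]^T$. The tracking system \cite[(6), (7)]{Gui21} is
\begin{gather}
\dot q_{e0}=-\tfrac12q_e^T\omega_e,\qquad \dot q_e=\tfrac12G(Q_e)\omega_e,\label{kin}\\
J\dot s=Ns+\Psi(J,z)+\tau_c+\tau_d.\label{dyn}
\end{gather}
Here, with $\Xi(A,v)=(Av)^\times-v^\times A-Av^\times$,
\begin{align}
N&=(J\omega_e)^\times+\Xi(J,v)+\tfrac12k(q_e^\times J+Jq_e^\times),\notag\\
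\Psi(A,z)&=-\tfrac12k^2q_e^\times Aq_e+\tfrac12kG(Q_e)A\omega_e-k\,\Xi(A,v)q_e-v^\times Av-A\alpha.\label{Psi}
\end{align}
The matrix $N$ is skew-symmetric. The function $\Psi$, written $\psi-\psi_d$ in \cite{Gui21}, is linear in $A$. Appendix A recalls the derivation of \eqref{dyn}.

\subsection{Observer-Based Fault-Tolerant Control Problem}

A command $\tau_u\in\mathbb R^m$ produces the torque $\tau_c=DE(t)\tau_u$, where $D\in\mathbb R^{3\times m}$ describes the actuator geometry and the diagonal matrix $E(t)$ the actuator health. The controller has access to estimates
\[
\hat Q=Q\otimes\tilde Q^{-1},\quad \hat\omega=\omega+\tilde\omega,\quad
\hat J=J+\tilde J,\quad \hat\tau_d=\tau_d+\tilde\tau_d,\quad \hat E=E-\tilde E,
\]
where $\tilde Q=[\tilde q_0,\tilde q^T]^T$ is a unit quaternion. The following assumptions concern $t\ge0$, and all constants $\rho$ are nonnegative.

\begin{assumption}\label{as1}
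The errors $\tilde Q$ and $\tilde\omega$ are continuous and bounded, $\tilde q_0(t)>0$ for large $t$, and
\[
\limsup_{t\to\infty}\|\tilde q(t)\|\le\rho_q<1,\qquad \limsup_{t\to\infty}\|\tilde\omega(t)\|\le\rho_w.
\]
\end{assumption}

\begin{assumption}\label{as2}
The matrix $D\hat E^3D^T$ is invertible, and $H=D\tilde E\hat E^2D^T(D\hat E^3D^T)^{-1}$ satisfies $\|H\|\le\rho_E<1$.
\end{assumption}

\begin{assumption}\label{as3}
The eigenvalues of $J$ lie in $[\lambda_l,\lambda_r]$ with $\lambda_l>0$, and
\[
\|\tilde J\|\le\rho_J,\quad \|\tilde\tau_d\|\le\rho_d,\quad \|\hat\tau_d\|\le\hat\rho_d,\quad
\|\omega_d\|\le\rho_v,\quad \|\dot\omega_d\|\le\rho_a.
\]
\end{assumption}

\begin{remark}
These conditions are contained in Assumptions 2.1--2.5 and (12) of \cite{Gui21}. The latter reads $\limsup\tilde q_0\ge(1-\rho_q^2)^{1/2}$. It is equivalent to the sign condition above, because $\tilde q_0$ is continuous and has no zeros for large $t$. Since $\|\tilde Q-\mathbf 1\|^2=2(1-\tilde q_0)$, Assumption~\ref{as1} gives
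\begin{equation}\label{rho0}
\limsup_{t\to\infty}\|\tilde Q(t)-\mathbf 1\|\le\rho_0\triangleq\Bigl(2-2\sqrt{1-\rho_q^2}\Bigr)^{1/2}.
\end{equation}
\end{remark}

For a solution defined on $[0,\infty)$, write
\[
X=\limsup_{t\to\infty}\|q_e(t)\|\in[0,1],\qquad S=\limsup_{t\to\infty}\|s(t)\|.
\]
The next statement is the scalar-gain case of de Ruiter's lemma \cite{deRuiter13}. We prove it directly.

\begin{lemma}\label{lem:kin}
Along \eqref{kin}, $kX\le S$ and $\limsup_{t\to\infty}\|\omega_e(t)\|\le2S$.
\end{lemma}

\begin{IEEEproof}
The second inequality follows from the first and $\omega_e=s-kq_e$. The first is trivial if $S\ge k$. Otherwise take $\theta\in(S/k,1)$ and $\beta=\sqrt{1-\theta^2}$. Squaring $s=\omega_e+kq_e$ and using \eqref{kin} gives
\[
\|s\|^2=\|\omega_e\|^2-4k\dot q_{e0}+k^2(1-q_{e0}^2).
\]
From some time $T$ on we have $\|s\|\le k\theta$, and hence $\dot q_{e0}\ge\frac k4(\beta^2-q_{e0}^2)$.

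Suppose that $q_{e0}(t_1)>-\beta$ for some $t_1\ge T$. By the comparison principle \cite[Lemma~3.4]{Khalil02}, $q_{e0}(t)\ge y(t)$ for $t\ge t_1$, where $\dot y=\frac k4(\beta^2-y^2)$ and $y(t_1)=q_{e0}(t_1)$. This solution tends to $\beta$. If there is no such $t_1$, then $q_{e0}\le-\beta$ on $[T,\infty)$. Either way $\liminf|q_{e0}|\ge\beta$, that is, $X\le\theta$. Let $\theta\downarrow S/k$.
\end{IEEEproof}

\section{Main Results}

\subsection{Control Law with Estimated States}

Let $\hat z=(\hat Q_e,\hat\omega_e,\hat v,\hat\alpha)$ and $\hat s$ be obtained from \eqref{errors} by using $(\hat Q,\hat\omega)$ in place of $(Q,\omega)$. Consider an instant at which
\begin{equation}\label{inst}
\|\tilde Q-\mathbf 1\|\le\rho_0,\qquad \|\tilde q\|\le\rho_q,\qquad \|\tilde\omega\|\le\rho_w.
\end{equation}
We have $\hat Q_e=Q_e\otimes\tilde Q^{-1}$ and $R(\hat Q_e)=R(\tilde Q^{-1})R(Q_e)$. With \eqref{GR}, these give
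\begin{equation}\label{diff}
\begin{gathered}
\|\hat Q_e-Q_e\|\le\rho_0,\qquad \|\hat v-v\|\le2\rho_q\rho_v,\qquad \|\hat\alpha-\alpha\|\le2\rho_q\rho_a,\\
\|\hat\omega_e-\omega_e\|\le\rho_1\triangleq\rho_w+2\rho_q\rho_v,\qquad
\|\hat s-s\|\le\rho_s\triangleq\rho_1+k\rho_0.
\end{gathered}
\end{equation}
The size of $\Psi$ and its sensitivity to these errors are measured by
\begin{align*}
\Gamma(x,y)&=\tfrac12k^2x^2+\tfrac12ky+3k\rho_vx+\rho_v^2+\rho_a,\\
\Delta(x,y)&=\tfrac12k^2\rho_0(2x+\rho_0)+\tfrac12k(\rho_1+\rho_0y)+3k\rho_v(\rho_0+2\rho_qx)+4\rho_q\rho_v^2+2\rho_q\rho_a.
\end{align*}
In each polynomial, the five summands correspond in order to the five terms of \eqref{Psi}.

\begin{lemma}\label{lem:Psi}
Suppose that Assumption~\ref{as3} and \eqref{inst} hold, and let $x=\|q_e\|$ and $y\ge\|\omega_e\|$. Then, for every $A\in\mathbb R^{3\times3}$,
\begin{gather*}
\|\Psi(A,z)\|\le\|A\|\,\Gamma(x,y),\qquad
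\|\Psi(A,\hat z)\|\le\|A\|\,\Gamma(x+\rho_0,y+\rho_1),\\
\|\Psi(A,\hat z)-\Psi(A,z)\|\le\|A\|\,\Delta(x,y).
\end{gather*}
\end{lemma}

\begin{IEEEproof}
By linearity, take $\|A\|=1$. The first four terms of \eqref{Psi} are bilinear in the pairs $(q_e,q_e)$, $(Q_e,\omega_e)$, $(v,q_e)$, and $(v,v)$, with norms at most $k^2/2$, $k/2$, $3k$, and $1$. Also $\|\hat Q_e\|=\|Q_e\|=1$, $\|\hat v\|=\|v\|\le\rho_v$, and $\|\hat\alpha\|=\|\alpha\|\le\rho_a$. Together with \eqref{diff}, this proves the first two bounds. For the third, a bilinear map $B$ satisfies
\[
\|B(\hat\xi,\hat\eta)-B(\xi,\eta)\|\le\|B\|\bigl(\|\hat\xi\|\|\hat\eta-\eta\|+\|\hat\xi-\xi\|\|\eta\|\bigr).
\]
By \eqref{diff}, the expression in parentheses is at most $\rho_0(2x+\rho_0)$, $\rho_1+\rho_0y$, $\rho_v(\rho_0+2\rho_qx)$, and $4\rho_q\rho_v^2$ for the four pairs. The term $A\alpha$ changes by at most $2\rho_q\rho_a$.
\end{IEEEproof}

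Define $a_3$ and $a(x)=a_2x^2+a_1x+a_0$ by the following identity between polynomials in $(x,\sigma)$:
\begin{equation}\label{a}
a_3\sigma+a(x)=\rho_J\Gamma(x,\sigma+kx)+\|\hat J\|\,\Delta(x,\sigma+kx)+\rho_d.
\end{equation}
Given $K=K^T>0$ and $\gamma,\varepsilon>0$, put $g(r)=a_1(r+\gamma)+a_0$. The controller \cite[(28)--(30)]{Gui21} can then be written without cases as
\begin{equation}\label{control}
\begin{gathered}
\tau_u=\hat E^2D^T(D\hat E^3D^T)^{-1}u,\\
u=-(K+\mu I)\hat s-\Psi(\hat J,\hat z)-\hat\tau_d,\qquad
\mu=\frac{g(\|\hat q_e\|)}{\max\{\varepsilon,\|\hat s\|\}}.
\end{gathered}
\end{equation}

\subsection{Stability Analysis}

Define $b_3$ and $b(x)=b_2x^2+b_1x+b_0$ by
\begin{equation}\label{b}
b_3\sigma+b(x)=\|K\|(\sigma+\rho_s)+g(x+\rho_0)+\|\hat J\|\,\Gamma(x+\rho_0,\sigma+kx+\rho_1)+\hat\rho_d.
\end{equation}
The $a_i$ and $b_i$ are nonnegative and are exactly the constants of \cite{Gui21}, as Appendix B shows. Put $c=\sqrt{\lambda_r/\lambda_l}$ and
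\begin{align}
\kappa&=\lambda_{\min}(K)-a_3-\rho_Eb_3,\label{kappa}\\
\phi_1(x)&=a_2x^2+\rho_Eb(x)+\rho_s\bigl(\|K\|+2g(x+\rho_0)/\varepsilon\bigr)-a_1(\gamma-\rho_0),\notag\\
\phi_2(x)&=a(x)+\rho_Eb(x)+\rho_s\bigl(\|K\|+g(x+\rho_0)/\varepsilon\bigr).\label{phi}
\end{align}
These are the functions $\phi_1(x,0)$ and $\phi_2(x,0)$ of \cite{Gui21}. With $\bar\phi=\max\{\phi_1,\phi_2\}$, the bounds in question are
\[
\bar q_0=1,\qquad \bar s_i=c\,\bar\phi(\bar q_{i-1})/\kappa,\qquad \bar q_i=\bar s_i/k\qquad(i\ge1).
\]

\begin{theorem}\label{thm}
Let Assumptions~\ref{as1}--\ref{as3} hold, let $k,\gamma,\varepsilon>0$, and suppose that $\kappa>0$, that is,
\begin{equation}\label{gain}
\lambda_{\min}(K)>a_3+\rho_E\bigl(k\|\hat J\|/2+\lambda_{\max}(K)\bigr).
\end{equation}
Then every solution of \eqref{kin}, \eqref{dyn}, and \eqref{control} extends to $[0,\infty)$ and satisfies
\begin{equation}\label{loop}
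kX\le S\le c\,\phi_2(X)/\kappa.
\end{equation}
Consequently, for every $i\ge1$,
\begin{equation}\label{bounds}
\limsup_{t\to\infty}\|s(t)\|\le\bar s_i,\qquad
\limsup_{t\to\infty}\|q_e(t)\|\le\bar q_i,\qquad
\limsup_{t\to\infty}\|\omega_e(t)\|\le2\bar s_i.
\end{equation}
If $\bar q_1<1$, the sequences $\{\bar s_i\}_{i\ge1}$ and $\{\bar q_i\}_{i\ge1}$ converge. They are then strictly decreasing, unless $\rho_J=\rho_q=\rho_E=0$, in which case they are constant.
\end{theorem}

\begin{IEEEproof}
Write $x=\|q_e\|$, $\sigma=\|s\|$, and $V=s^TJs$, so that $\|\omega_e\|\le\sigma+kx$ and $\lambda_l\sigma^2\le V\le\lambda_r\sigma^2$.

\textit{Step 1) Dissipation Inequality:} The allocation in \eqref{control} gives $\tau_c=u+Hu$. Since $N$ is skew-symmetric and $\Psi$ is linear in its first argument, \eqref{dyn} yields
\begin{gather*}
\tfrac12\dot V=-s^T(K+\mu I)s+s^T\bigl[\tau_r+Hu-(K+\mu I)(\hat s-s)\bigr],\\
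\tau_r=-\Psi(\tilde J,z)+\bigl[\Psi(\hat J,z)-\Psi(\hat J,\hat z)\bigr]-\tilde\tau_d.
\end{gather*}
Suppose that \eqref{inst} holds. Then $\mu\|\hat s\|$ and $\mu\varepsilon$ both lie in $[0,g(x+\rho_0)]$. Lemma~\ref{lem:Psi} with $y=\sigma+kx$, the bounds \eqref{diff}, and the definitions \eqref{a} and \eqref{b} now give
\[
\|\tau_r\|\le a_3\sigma+a(x),\qquad
\|u\|\le b_3\sigma+b(x),\qquad
\|(K+\mu I)(\hat s-s)\|\le\rho_s\bigl(\|K\|+g(x+\rho_0)/\varepsilon\bigr).
\]
Since $\|H\|\le\rho_E$, it follows that
\begin{equation}\label{diss}
\tfrac12\dot V\le-(\kappa+\mu)\sigma^2+\phi_2(x)\sigma.
\end{equation}

\textit{Step 2) Passage to the Limit:} Keep the controller function $g$ fixed. Step 1 is valid for any triple $(\rho_0,\rho_q,\rho_w)$ satisfying \eqref{inst}, with $\kappa$ and $\phi_2$ computed from that triple by \eqref{diff}, \eqref{a}, and \eqref{b}--\eqref{phi}. This dependence is polynomial. At time $t$, use the componentwise maximum of the given triple and $(\|\tilde Q-\mathbf 1\|,\|\tilde q\|,\|\tilde\omega\|)$. By Assumption~\ref{as1} and \eqref{rho0}, this maximum is bounded and tends to the given triple. Thus, as long as the solution exists,
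\begin{equation}\label{disst}
\tfrac12\dot V\le-\bigl(\kappa+\mu+o(1)\bigr)\sigma^2+\bigl(\phi_2(x)+o(1)\bigr)\sigma,
\end{equation}
where the terms $o(1)$ are bounded and vanish as $t\to\infty$, uniformly in $x\in[0,1]$. As $\mu\ge0$, this gives $\dot V\le C(1+V)$ for a constant $C$, so the solution extends to $[0,\infty)$.

Take $0<\nu<\kappa$ and $\Phi>\phi_2(X)$. Because $\phi_2$ is continuous and nondecreasing, \eqref{disst} implies that, for large $t$,
\[
\dot V\le-2\nu\sigma^2+2\Phi\sigma\le-\nu\sigma^2+\frac{\Phi^2}{\nu}\le-\frac{\nu}{\lambda_r}V+\frac{\Phi^2}{\nu}.
\]
Integrating gives $\limsup V\le\lambda_r\Phi^2/\nu^2$, and hence $S\le c\,\Phi/\nu$. Let $\nu\uparrow\kappa$ and $\Phi\downarrow\phi_2(X)$. Together with Lemma~\ref{lem:kin}, this proves \eqref{loop}.

\textit{Step 3) Monotonicity:} The map $F=c\,\bar\phi/(k\kappa)$ is nonnegative and nondecreasing on $[0,\infty)$, and $\bar q_i=F(\bar q_{i-1})$. We have $X\le\bar q_0$, and by \eqref{loop},
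\[
X\le\bar q_{i-1}\quad\Longrightarrow\quad X\le S/k\le F(X)\le\bar q_i.
\]
With Lemma~\ref{lem:kin}, this proves \eqref{bounds}.

If $\rho_J=\rho_q=\rho_E=0$, then $a_1=a_2=0$ and $F$ is constant. Otherwise one of $a_2$, $\rho_Eb_2$, and $a_1\rho_s$ is positive (if $\rho_J=0$, then $\hat J=J\ne0$). Hence $\phi_1$, $\phi_2$, and $F$ are strictly increasing, and $\bar q_1<\bar q_0$ propagates to $\bar q_{i+1}<\bar q_i$. Both sequences are nonnegative, so they converge.
\end{IEEEproof}

\begin{remark}\label{rem:same}
The bounds \eqref{bounds} are those of \cite[Theorem~3.1]{Gui21}, obtained without its hypothesis $\varepsilon>\rho_s$. That theorem asserts strict decrease whenever $\bar q_1<1$, but the exception made above is necessary. For example, if all uncertainty bounds vanish, then $\bar s_i=0$ for every $i\ge1$.
\end{remark}

The function $\phi_1$ arises in \cite{Gui21} from a separate estimate in which the sliding mode term cancels part of $\tau_r$ outside the boundary layer. That cancellation cannot improve a bound stated in terms of $\max\{\phi_1,\phi_2\}$, and \eqref{diss} shows that $\phi_2$ is valid on both sides of the layer. Here $\phi_1$ is retained only to state the original sequences. The sequential Lyapunov analysis is replaced by \eqref{loop}, after which the argument concerns two real numbers and no longer refers to the trajectory.

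\subsection{Performance Bound Prediction in Closed Form}

Since $\phi_2(x)=p_2x^2+p_1x+p_0$ with $p_i\ge0$, inequality \eqref{loop} can be solved directly. For $\nu>c\,\phi_2(1)/k$, put
\[
x_*(\nu)=\frac{2p_0}{d+\sqrt{d^2-4p_0p_2}},\qquad d=\frac{k\nu}{c}-p_1.
\]
This is well defined because $d>p_0+p_2$. The following corollary replaces the two loops of \cite[Algorithm~3.1]{Gui21}. The use of $\kappa'$ in its second part is taken from that paper.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}, suppose that $c\,\phi_2(1)<k\kappa$, which holds if $\bar q_1<1$. Then $S\le kx_*(\kappa)\le\bar s_i$ for all $i\ge1$. If also $kx_*(\kappa)+\rho_s<\varepsilon$, then $S\le kx_*(\kappa')$, where $\kappa'=\kappa+g(0)/\varepsilon$.
\end{corollary}

\begin{IEEEproof}
The convex function $h(x)=\phi_2(x)-k\kappa x/c$ satisfies $h(0)\ge0>h(1)$. Its smallest zero is $x_*=x_*(\kappa)\in[0,1)$, and it is negative on $(x_*,1]$. By \eqref{loop}, $h(X)\ge0$. Hence $X\le x_*$ and $S\le c\,\phi_2(x_*)/\kappa=kx_*$. Since $x_*\le1$ and $x_*\le F(x_*)$, monotonicity gives $x_*\le\bar q_i$ for all $i$.

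Under the additional hypothesis, $\limsup\|\hat s\|\le S+\rho_s<\varepsilon$, so $\mu\ge g(0)/\varepsilon$ for large $t$. Keeping this term in \eqref{disst} gives \eqref{loop} with $\kappa'$ in place of $\kappa$, and the same argument applies.
\end{IEEEproof}

\section{Numerical Examples}

As a check on the constants, we evaluate Corollary~\ref{cor} for the data of \cite[Section~IV]{Gui21}. The gains are $k=0.2$, $K=0.7I$, and $\gamma=\varepsilon=0.01$. In SI units, the remaining data are
\begin{gather*}
\|\hat J\|=8,\quad \lambda_l=6,\quad \lambda_r=8.5,\quad \rho_J=0.5,\quad \rho_d=\hat\rho_d=3\times10^{-6},\\
\rho_q=2.15\times10^{-5},\quad \rho_w=1.56\times10^{-5},\quad \rho_v=2.2\times10^{-3},\quad \rho_a=2.2\times10^{-6}.
\end{gather*}
They give $\rho_s\approx2.00\times10^{-5}$ and $\kappa'-\kappa\approx0.0126$. Both hypotheses of the corollary hold in the fault-free case $\rho_E=0$ and in the faulty case $\rho_E=0.08$. The rounded values are as follows.
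\[
\begin{array}{c|c|c|c|c|c|c}
\rho_E&\kappa&p_2&p_1&p_0&kx_*(\kappa)&kx_*(\kappa')\\ \hline
0&0.6500&0.0100&0.01069&3.356\times10^{-5}&6.81\times10^{-5}&6.67\times10^{-5}\\
0.08&0.5300&0.0228&0.02519&5.054\times10^{-5}&1.58\times10^{-4}&1.53\times10^{-4}
\end{array}
\]
The last column agrees with the bounds on $\|s\|$ reported in \cite{Gui21} after 10 and 17 iterations, respectively.

\section{Conclusion}

Under the assumptions and gain condition of \cite{Gui21}, the whole sequence of ultimate bounds follows from the two inequalities in \eqref{loop}. The first comes from a Riccati inequality for the scalar part of the error quaternion. The second comes from a single Lyapunov estimate in which the sliding mode term acts as damping. When $\bar q_1<1$, solving them gives an explicit bound that is at least as tight as every member of the sequence.

\section*{Appendix A: Derivation of \eqref{dyn}}

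This calculation follows \cite[Appendix~A]{Gui21}. From $\dot v=\alpha-\omega_e\times v$, $\omega=\omega_e+v$, and Euler's equation,
\[
J\dot\omega_e=\bigl[(J\omega_e)^\times+\Xi(J,v)\bigr]\omega_e-v^\times Jv-J\alpha+\tau_c+\tau_d.
\]
Since $\omega_e=s-kq_e$, the first term on the right equals
\[
\bigl[(J\omega_e)^\times+\Xi(J,v)\bigr]s-k\,\Xi(J,v)q_e+kq_e^\times J\omega_e.
\]
Moreover, by \eqref{kin},
\begin{align*}
kq_e^\times J\omega_e+kJ\dot q_e
&=\tfrac12kG(Q_e)J\omega_e+\tfrac12k(q_e^\times J+Jq_e^\times)\omega_e\\
&=\tfrac12kG(Q_e)J\omega_e+\tfrac12k(q_e^\times J+Jq_e^\times)s-\tfrac12k^2q_e^\times Jq_e.
\end{align*}
Inserting these expressions into $J\dot s=J\dot\omega_e+kJ\dot q_e$ gives \eqref{dyn}.

\section*{Appendix B: The Constants}

Write $j=\|\hat J\|$ and note that $\|K\|=\lambda_{\max}(K)$. Reading off the coefficients in \eqref{a} and \eqref{b} gives
\begin{align*}
a_3&=\tfrac12k(\rho_J+\rho_0j),\qquad a_2=\tfrac12k^2\rho_J,\qquad
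a_1=ka_3+k^2\rho_0j+3k\rho_v(\rho_J+2\rho_qj),\\
a_0&=\rho_J(\rho_v^2+\rho_a)+j\bigl(\tfrac12k^2\rho_0^2+\tfrac12k\rho_1+3k\rho_v\rho_0+4\rho_q\rho_v^2+2\rho_q\rho_a\bigr)+\rho_d,\\
b_3&=\|K\|+\tfrac12kj,\qquad b_2=\tfrac12k^2j,\qquad
b_1=a_1+j\bigl(k^2\rho_0+\tfrac12k^2+3k\rho_v\bigr),\\
b_0&=\|K\|\rho_s+a_1(\rho_0+\gamma)+a_0+j\bigl(\tfrac12k^2\rho_0^2+\tfrac12k\rho_1+3k\rho_v\rho_0+\rho_v^2+\rho_a\bigr)+\hat\rho_d.
\end{align*}
With $\rho_1=\rho_w+2\rho_q\rho_v$, these are the constants given in \cite[(25)--(27)]{Gui21} and after \cite[(40)]{Gui21}.

\end{document}
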